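# On the Number of Shape Parameters in Linear Models for Geometric Quantiles

Claude

*Autonomous unpublished manuscript*

A multiresponse regression model is considered in which every geometric quantile of a $d$-dimensional response is a linear function of regressors that range over a convex set. We ask in how many independent ways the regressors can alter the conditional distribution, apart from shifting and rescaling it. For a real response there is no limit. Suppose that $d$ is even, and that the conditional distributions have finite moments of order $d+1$ and are not carried by lines. It is shown that the number is then at most $\binom{3d/2-1}{d}-1$, however many regressors there are, and that this value is attained. The maximum is thus 4 in dimension four, 27 in dimension six, and 164 in dimension eight. The extremal models constructed have smooth positive densities and moments of every order below $d+3$. If spherical symmetry is added to the assumptions, the number drops to zero. No finite bound exists if $d$ is odd, or if only moments of order below $d+1$ are required.

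KEY WORDS: Extreme quantile; Finite part of an integral; Location–scale model; Multiresponse quantile regression; Spatial quantile.

## 1. INTRODUCTION

The regression quantiles of Koenker and Bassett (1978) let each regressor act on the response in its own way. One may shift the distribution, another may lengthen its right tail, and a third may open a gap in its middle. A sum of univariate quantile functions is again a quantile function, so any number of such effects can coexist in a model whose conditional quantiles are all linear.

Chaudhuri (1996, sec. 2.2) proposed a multiresponse version based on his geometric quantiles. For each $u$ in the open unit ball $B^{(d)}$ of $\mathbb R^d$, a $d\times p$ matrix $\Gamma(u)$ is fitted so that $\Gamma(u)z$ estimates the $u$th quantile of the response at the regressor value $z$. Chakraborty (2003) developed the estimation theory of such fits, and Cheng and De Gooijer (2007) and Chowdhury and Chaudhuri (2019) studied nonparametric conditional quantiles. We ask a question about the model itself. If the linear specification is correct for every $u$, how many different effects on the shape of the distribution can it contain? We know of no published treatment of this question.

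The closest earlier results concern a single distribution. Koltchinskii (1997) related geometric quantiles to convex duality and proved that they determine the distribution. Konen (2022) studied the operator that recovers the density, which is local in odd dimensions and nonlocal in even ones. Girard and Stupfler (2017) found that the covariance matrix governs extreme geometric quantiles to first order, and Singha, Kratz, and Vadlamani (2026) derived a further term involving third moments.

We find that in an even dimension, with finite moments of order $d+1$, the largest possible number of shape effects is exactly

$$N_d=\binom{3d/2-1}{d}-1. \tag{1}$$

The first values are $N_2=0$, $N_4=4$, $N_6=27$, and $N_8=164$. From dimension four onward, therefore, such models can be richer than location–scale models, but only by a fixed finite amount.

Section 2 defines the number to be counted and derives algebraic restrictions from the extreme quantiles. Section 3 states the bound, its attainment, and the cases in which no bound exists. Section 4 contains some remarks and an open problem. The proofs are collected in the Appendix.

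## 2. LINEAR QUANTILE MODELS: DEFINITION AND BASIC PROPERTIES

Throughout, $d\ge2$, and every probability distribution is assumed to have finite second moments and not to be carried by a straight line. For $Y$ with distribution $P$, put

$$g(x)=E|x-Y|,\qquad \psi(u)=\max_x\{\langle u,x\rangle-g(x)\},\quad u\in B^{(d)}.$$

We call $g$ the potential of $P$. It is strictly convex (Kemperman 1987), and the unique maximizer above is the geometric quantile $Q(u)$. By convex duality, $Q=\nabla\psi$ (Rockafellar 1970). The map $Q$ is onto $\mathbb R^d$, because $g$ has at every point the subgradient $E\{(x-Y)/|x-Y|\}$, whose norm is less than 1 (here $0/|0|=0$). Hence $Q$ determines $g$ up to a constant, and so determines $P$ (Koltchinskii 1997, thm. 2.5).

### 2.1 The Shape Dimension

A *linear quantile model* is a family of distributions $P_z$, indexed by a convex set $\mathcal Z\subset\mathbb R^p$, whose quantiles satisfy

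$$Q_z(u)=\Gamma(u)z\qquad\text{for all }u\in B^{(d)}\text{ and }z\in\mathcal Z.$$

One coordinate of $z$ may be an intercept. Identify two functions of $u$ if they differ by a constant vector, and let $s+1$ be the dimension of the linear span of the functions $Q_z$. We call $s$ the *shape dimension* of the model. It is the least integer for which we can write

$$Q_z(u)=a(z)+\sum_{j=0}^{s}b_j(z)R_j(u)$$

with real coefficients $b_j(z)$.

We have $s=0$ exactly when $P_z$ is the distribution of $a(z)+b(z)Y$ for one fixed $Y$ and scalars $b(z)>0$. We then speak of a location–scale model. Always $s\le p-1$, and for a real response equality is possible for every $p$.

### 2.2 Restrictions Imposed by Extreme Quantiles

**Fact 2.2.1.** In a linear quantile model, the mean $\mu_z$ is affine in $z$. The covariance matrix is $\sigma_z^2\Sigma$, where $\Sigma$ is a fixed matrix of trace 1 and $\sigma_z>0$ is affine in $z$. The standardized quantile functions $(Q_z-\mu_z)/\sigma_z$ form a convex set.

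We refer to the corresponding distributions as the *standardized members* of the model. Higher moments are restricted in a less obvious way. If $EY=0$ and $E|Y|^m<\infty$, then as $\rho\to\infty$, uniformly over unit vectors $\theta$,

$$g(\rho\theta)=\rho+\sum_{k=2}^{m}a_k(\theta)\rho^{1-k}+o(\rho^{1-m}). \tag{2}$$

Here $a_k(\xi)$ is the expectation of the term of degree $k$ in the Taylor series of $(1-2\langle\xi,Y\rangle+|\xi|^2|Y|^2)^{1/2}$ about $\xi=0$. It is a homogeneous polynomial of degree $k$ that depends only on the $k$th moments. In particular, if $Y$ has covariance matrix $\Sigma$, then

$$a_2(\xi)=\tfrac12\{|\xi|^2\operatorname{tr}\Sigma-\xi^T\Sigma\xi\}.$$

This form determines $\Sigma$. It is positive definite, and hence irreducible over the reals.

**Theorem 2.2.2.** Let $k\ge3$, and consider a linear quantile model with finite moments of order $2k-2$. If two standardized members have the same polynomials $a_j$ for $j<k$, then the difference of their polynomials $a_k$ is divisible by $a_2$.

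The first discrepancy between two members is thus described by a form of degree $k-2$. For instance, with finite fourth moments, the standardized cubic $a_3$ can vary in at most $d$ directions.

## 3. THE LARGEST POSSIBLE SHAPE DIMENSION

### 3.1 Even Dimensions

**Theorem 3.1.1.** Let $d$ be even, and suppose that every member of a linear quantile model has a finite moment of order $d+1$. Then two members whose moments agree up to order $d/2+1$ are identical, and the shape dimension is at most $N_d$.

Suppose that one quantile function is the average of two others. Its potential then falls short of the average of their potentials by a function $D\ge0$. If the two distributions first differ in $a_k$, and enough moments exist, then $D$ is of order $|x|^{3-2k}$ at infinity. In an even dimension the moment condition forces $D$ to vanish whenever it is integrable, and this leaves only $3\le k\le d/2+1$. Formula (1) counts the forms of degrees $1,\ldots,d/2-1$.

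These are only necessary conditions, read off at infinity. An actual model requires a positive density at every point and for every $z$, and in an even dimension a perturbation of the potential anywhere changes the density everywhere. Nevertheless, all $N_d$ directions can be realized in a single model. Write $\kappa(x)=(1+|x|^2)^{1/2}$, and let $f_\nu$ be the density proportional to $\kappa^{-d-\nu}$, which is a scaled Student density with $\nu$ degrees of freedom.

**Theorem 3.1.2.** For every even $d\ge4$ there is a linear quantile model with shape dimension $N_d$. It has an intercept and $N_d$ regressors ranging over a ball. Its densities are smooth and lie between $f_{d+3}/2$ and $2f_{d+3}$, so all moments of order less than $d+3$ are finite.

For $d\ge6$, the admissible forms include powers of $|\xi|^2$. One might therefore expect to be able to vary the kurtosis of a spherically symmetric response. This turns out to be impossible.

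**Theorem 3.1.3.** Under the assumptions of Theorem 3.1.1, if every member is spherically symmetric about some point, then the model is a location–scale model.

For $d=4$, central symmetry already gives this conclusion, by Fact 2.2.1 and the proof of Theorem 3.1.1, because it makes $a_3$ vanish.

### 3.2 Odd Dimensions and Heavy Tails

The next theorem shows that the parity assumption in Theorem 3.1.1 is needed and that the moment order cannot be lowered.

**Theorem 3.2.1.** Let $N$ be any positive integer.

a. Let $d\ge3$ be odd, and let $P_0$ have a smooth positive density on a nonempty open set $U$. Then $P_0$ belongs to a linear quantile model of shape dimension $N$ whose members all agree with $P_0$ outside a compact subset of $U$.

b. For every $d\ge2$ there is a linear quantile model of shape dimension $N$ whose densities lie between $f_{d+1}/2$ and $2f_{d+1}$. All its moments of order less than $d+1$ are finite.

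Part a applies in particular to normal distributions and to uniform distributions on balls.

## 4. SOME CONCLUDING REMARKS

1. Theorem 3.1.1 is a rank restriction on the regression coefficients. If $\mathcal Z$ spans $\mathbb R^p$, then the $p$ columns of $\Gamma(u)-\Gamma(0)$, regarded as functions of $u$, span a space of dimension $s+1$. With four responses and finite fifth moments, a population rank above five therefore shows that some conditional quantile is not linear. With three or five responses, no value of the rank permits this conclusion.

2. We have assumed linearity at every index, and the upper bounds use indices close to the unit sphere. They make no claim about a model specified only for one $u$ or for a central range of indices.

3. The restrictions are specific to Euclidean geometric quantiles. Vectors of marginal quantiles can be added freely, and so can the gradients of convex functions used in the vector quantile regression of Carlier, Chernozhukov, and Galichon (2016).

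4. For even $d$, we have found the largest shape dimension under a moment condition of any order $m$ with $2\le m<d+3$. It is unbounded for $m<d+1$ and equals $N_d$ for $d+1\le m<d+3$. For $m\ge d+3$ the bound $N_d$ remains valid, but we do not know whether it is attained when $d\ge4$.

## APPENDIX: PROOFS

We write $x=\rho\theta$ with $|\theta|=1$, and $\epsilon=(1-r)^{1/2}$ for $0\le r<1$.

Let $\omega$ be a function that is smooth near the origin and bounded by a multiple of $1+|y|$, with homogeneous Taylor terms $\omega_j$. Its Taylor remainder of order $m\ge1$ is $O(\min\{|y|^{m+1},|y|^m\})$. If $\nu$ is a finite signed measure and $|\nu|$ has a finite $m$th moment, dominated convergence gives

$$\int\omega(y/\rho)\,\nu(dy)=\sum_{j=0}^m\rho^{-j}\int\omega_j\,d\nu+o(\rho^{-m}), \tag{A.1}$$

uniformly over rotations of $\omega$. The choice $\omega(y)=|\theta-y|$ yields (2).

**Lemma A.1.** Let $d$ be even and $g(x)=\int|x-y|\,\nu(dy)$. If $|\nu|$ has a finite moment of order $d+1$, then $\int_{|x|<R}g\,dx$ is an odd polynomial in $R$ plus $o(1)$. If it has a finite moment of order $d+2$, the same holds for $\int_{|x|<R}g\,x\,dx$.

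*Proof.* The integrals equal $R^{d+1}\int\omega(y/R)\,\nu(dy)$ and $R^{d+2}\int\tilde\omega(y/R)\,\nu(dy)$, where $(\omega,\tilde\omega)(y)=\int_{|x|<1}|x-y|\,(1,x)\,dx$. Polar coordinates about $y$ show that these functions are smooth for $|y|<1$. The first is even and the second is odd. Apply (A.1). ∎

The first assertion of the next lemma is due to Girard and Stupfler (2017). We include a proof that also gives the second.

**Lemma A.2.** If $EY=0$, then $\epsilon Q(r\theta)\to a_2(\theta)^{1/2}\theta$ and $\psi(r\theta)\to0$ as $r\to1$.

*Proof.* Write $Q(r\theta)=\rho\theta'$. Then

$$-\psi(r\theta)=\{g(\rho\theta')-\rho\}+\epsilon^2\rho+r\rho(1-\langle\theta,\theta'\rangle).$$

All three terms are nonnegative, since $g(x)>|x|$ everywhere. The trial point $a_2(\theta)^{1/2}\theta/\epsilon$ and (2) show that their sum is at most $2\epsilon a_2(\theta)^{1/2}+o(\epsilon)$. The first term then forces $\rho\to\infty$, and the third forces $\theta'\to\theta$. Consequently

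$$\{a_2(\theta)+o(1)\}/(\epsilon\rho)+\epsilon\rho\le2a_2(\theta)^{1/2}+o(1),$$

which gives $\epsilon\rho\to a_2(\theta)^{1/2}$. ∎

### Proof of Fact 2.2.1

Index the members along a segment of $\mathcal Z$ by $t\in[0,1]$. The function $\psi_t-(1-t)\psi_0-t\psi_1$ has gradient zero. By Lemma A.2 and translation, its radial limit at $\theta$ is $\langle\theta,\mu_t-(1-t)\mu_0-t\mu_1\rangle$. This limit is both constant and odd in $\theta$, so it vanishes.

Lemma A.2 also gives $\sqrt{a_{2,t}}=(1-t)\sqrt{a_{2,0}}+t\sqrt{a_{2,1}}$ for the centered distributions. Squaring shows that $a_{2,0}a_{2,1}$ is the square of a polynomial. By irreducibility the two forms are proportional. Hence the covariance matrices are proportional, and $\sigma_t=(1-t)\sigma_0+t\sigma_1$.

Finally, the standardized quantile function at $t$ is the convex combination of those at 0 and 1 with weight $t\sigma_1/\sigma_t$. This weight takes every value in $[0,1]$. ∎

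The functions $\psi$ of the standardized members have zero radial limits, so they also form a convex set.

### Proof of Theorem 2.2.2

Let $P_0$ and $P_1$ be the two standardized members, and put $\delta=a_{k,1}-a_{k,0}$ and $m=2k-2$. For later use we also allow $k=2$, in which case $\delta=0$. There is a standardized member $P_*$ with $\psi_*=(\psi_0+\psi_1)/2$. Put

$$D=(g_0+g_1)/2-g_*.$$

Any $x$ equals $Q_*(u)$ for some $u$. For every vector $v$,

$$g_0(x-v)+g_1(x+v)\ge2\langle u,x\rangle-\psi_0(u)-\psi_1(u)=2g_*(x),$$

with equality exactly when $x-v=Q_0(u)$ and $x+v=Q_1(u)$. One value of $v$ satisfies both equations. Thus

$$g_*(x)=\min_v\tfrac12\{g_0(x-v)+g_1(x+v)\}. \tag{A.2}$$

It follows that $D\ge0$, and that $D\equiv0$ only if $Q_0=Q_1$.

Fix $\theta$. Put $\tau=1/\rho$ and $v=\rho t\theta+y$ with $y\perp\theta$, and write $w=(t,y)$. Let $n=\{(1+t)^2+\tau^2|y|^2\}^{1/2}$. By (2), uniformly for $|w|\le1/2$,

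$$\rho\{g_i(\rho\theta+v)-\rho(1+t)\}=J_i(w,\tau)+o(\tau^{m-2}),$$

where

$$J_i(w,\tau)=\frac{|y|^2}{n+1+t}+\sum_{j=2}^m\tau^{j-2}n^{1-j}a_{j,i}\!\left(\frac{(1+t)\theta+\tau y}{n}\right).$$

The function $F(w,\tau)=\{J_0(-w,\tau)+J_1(w,\tau)\}/2$ is smooth up to $\tau=0$, and

$$F(w,0)=\frac{a_2(\theta)+|y|^2/2}{1-t^2}.$$

This has a unique minimum at $w=0$, with Hessian $\operatorname{diag}\{2a_2(\theta),I\}$. The objective in (A.2) is convex, so for small $\tau$ its minimum is also attained in $|w|<1/2$. Hence

$$\rho D(\rho\theta)=F(0,\tau)-\min_{|w|\le1/2}F(w,\tau)+o(\tau^{m-2}).$$

The terms with $j<k$ cancel in the gradient at $w=0$, leaving

$$\nabla_wF(0,\tau)=-\tfrac12(k-1)\delta(\theta)\tau^{k-2}(1,0)+O(\tau^{k-1}).$$

A second-order Taylor expansion now gives

$$\rho^{2k-3}D(\rho\theta)\longrightarrow\frac{(k-1)^2\delta(\theta)^2}{16a_2(\theta)}. \tag{A.3}$$

On the other hand, (2) applied to all three distributions gives

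$$D(\rho\theta)=\sum_{j=2}^m c_j(\theta)\rho^{1-j}+o(\rho^{1-m})$$

uniformly in $\theta$, where $c_j$ is a form of degree $j$. Comparison with (A.3) shows that $c_j=0$ for $j<m$ and that $16a_2c_m=(k-1)^2\delta^2$ on the unit sphere. Both sides have degree $2k$, so this is a polynomial identity. As $a_2$ is irreducible, it divides $\delta$. ∎

### Proof of Theorem 3.1.1

Suppose that two standardized members have the same $a_j$ for all $j\le d/2+1$. The preceding proof with $k=d/2+1$ gives $D=o(\rho^{1-d})$ uniformly, so $\int_{|x|<R}D=o(R)$. By Lemma A.1 this integral is an odd polynomial plus $o(1)$. The polynomial must vanish, and hence $\int D=0$. Since $D$ is continuous and nonnegative, $D\equiv0$ and the two members coincide. This proves the first assertion.

Let $V$ be the span of the differences $\psi_1-\psi_0$ of standardized members. Then $s\le\dim V$. By convexity, every nonzero $\phi\in V$ has the form $c(\psi_1-\psi_0)$. Let $k$ be the first index for which $\delta=a_{k,1}-a_{k,0}$ is nonzero. We have $3\le k\le d/2+1$, and $a_2$ divides $\delta$ by Theorem 2.2.2.

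The definition of $\psi$ gives

$$(g_0-g_1)\{Q_0(u)\}\le\psi_1(u)-\psi_0(u)\le(g_0-g_1)\{Q_1(u)\}.$$

Therefore, by (2) and Lemma A.2,

$$\{a_2(\theta)^{1/2}/\epsilon\}^{k-1}\phi(r\theta)\longrightarrow-c\,\delta(\theta). \tag{A.4}$$

Let $V_k$ consist of the $\phi\in V$ with $\phi(r\theta)=O(\epsilon^{k-1})$ for each $\theta$. Then $V_3=V$ and $V_{d/2+2}=\{0\}$. For $3\le k\le d/2+1$, the limit in (A.4) is a linear map on $V_k$ with kernel $V_{k+1}$. Its values are products of $a_2$ with forms of degree $k-2$. Hence

$$\dim V\le\sum_{j=1}^{d/2-1}\binom{d+j-1}{j}=N_d.\qquad∎$$

### Proof of Theorem 3.1.2

We perturb the quantile function of a Student distribution. The main task is to keep the perturbed density positive at infinity. We reduce this to the vanishing of a polynomial in the regressors, and then cancel that polynomial one degree at a time. Steps 1 and 2 hold for every $d\ge2$.

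**Step 1: Densities from potentials.** Put $\xi=x/|x|^2$. Call a function *regular* if it is smooth on $\mathbb R^d$ and extends to a smooth function of $\xi$ near $\xi=0$. Stereographic projection identifies the regular functions with $C^\infty(\mathbb S^d)$. Let $\mathcal G$ be the space of functions $g$ for which $g/\kappa$ is regular, with the topology so inherited.

Chordal distance on $\mathbb S^d$ is $2|x-y|/\{\kappa(x)\kappa(y)\}$, and the area element is $2^d\kappa^{-2d}dy$. The integral operator whose kernel is chordal distance multiplies spherical harmonics of degree $l$ by

$$C_d\,\Gamma(l-1/2)/\Gamma(l+d+1/2),\qquad C_d\ne0,$$

where $\Gamma$ denotes the gamma function. This is the Funk–Hecke evaluation for powers of chordal distance (see Beckner 1993), continued analytically in the exponent. The multipliers are nonzero and of exact order $l^{-d-1}$, so the operator is an automorphism of $C^\infty(\mathbb S^d)$. There is therefore an isomorphism $L:\mathcal G\to C^\infty(\mathbb S^d)$ with

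$$g(x)=\int|x-y|\,\kappa(y)^{-2d-1}Lg(y)\,dy. \tag{A.5}$$

The total mass of the signed density in (A.5) is $\lim_{|x|\to\infty}g(x)/|x|$.

The function $\kappa^{-2}$ is a combination of harmonics of degrees 0 and 1. The first two multipliers show that $f_{d+1}$ and $f_{d+3}$ have potentials $g_0=\kappa-c_0/\kappa$, with $c_0=0$ and $c_0=1/(d+1)$, respectively. In either case the Hessian $H=D^2g_0$ has tangential eigenvalue $\kappa^{-1}+c_0\kappa^{-3}$ and radial eigenvalue $\kappa^{-3}(1-2c_0+3c_0\kappa^{-2})$. Thus, for $x\ne0$,

$$H^{-1}=\rho\{\alpha(\rho^{-2})xx^T+\beta(\rho^{-2})I\}, \tag{A.6}$$

where $\alpha$ and $\beta$ are smooth on $[0,\infty)$ and $\alpha(0)>0$.

**Step 2: Linear perturbations of the quantiles.** Call a smooth function $h$ *admissible* if $h(x)=|\xi|K(\xi)$ for all large $|x|$, where $K$ is a polynomial with $K(0)=0$. Let $h$ range over a finite-dimensional space of admissible functions. Put

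$$v_h=-H^{-1}\nabla h,\qquad T_h(x)=x+v_h(x),$$

and, for small $h$, define $g_h$ by

$$g_h\circ T_h=g_0+\langle\nabla g_0,v_h\rangle+h. \tag{A.7}$$

To justify this definition, note that for large $|x|$,

$$\rho\langle x,\nabla h\rangle=-K-\langle\xi,\nabla K\rangle,\qquad \rho\nabla h=|\xi|^2\nabla K-(K+2\langle\xi,\nabla K\rangle)\xi.$$

By (A.6), $v_h=a(\xi)x+b(\xi)$, where $a$ and $b$ are smooth, linear in $h$, and zero at $\xi=0$. It follows that

$$|T_hx|=\rho n,\qquad \frac{T_hx}{|T_hx|^2}=\frac{(1+a)\xi+|\xi|^2b}{n^2},$$

where $n^2=(1+a)^2+2(1+a)\langle\xi,b\rangle+|\xi|^2|b|^2$. So $T_h$ extends to a map of $\mathbb S^d$ that is jointly smooth in $h$ and the point, and is the identity at $h=0$. For small $h$ it is a diffeomorphism fixing $\infty$, and $(\kappa\circ T_h)/\kappa$ is regular and positive.

Dividing (A.7) by $|T_hx|$ gives

$$n^{-1}\{g_0/\rho+(\partial_\rho g_0)(a+\langle\xi,b\rangle)+|\xi|^2K\},$$

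which is smooth in $\xi$ and equals 1 at $\xi=0$. Hence $h\mapsto g_h$ is a smooth map into $\mathcal G$, and the signed density of $g_h$ has mass 1.

Differentiating (A.7) gives $\nabla g_h\circ T_h=\nabla g_0$. Whenever $Lg_h>0$ on $\mathbb R^d$, therefore, $g_h$ is the potential of a probability density with quantile function

$$Q_h=Q_0+v_h\circ Q_0. \tag{A.8}$$

This is affine in $h$.

The directions so obtained are independent of location and scale. Indeed, suppose that $cx+v_h(x)$ equals a constant vector $e$. Then $\nabla h=H(cx-e)$, so

$$h=c(\langle x,\nabla g_0\rangle-g_0)-\langle e,\nabla g_0\rangle+\text{constant}.$$

At infinity, $\nabla g_0\to\theta$, $\langle x,\nabla g_0\rangle-g_0\sim-(1-2c_0)/\rho$, and $h=O(\rho^{-2})$. Thus $e=0$, $c=0$, and $h=0$. It now suffices to find an $N_d$-dimensional space of admissible functions whose small elements give densities within the stated bounds.

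**Step 3: The obstruction at infinity.** From now on $d$ is even and $g_0$ is the potential of $f_{d+3}$, so $Lg_0$ is a positive multiple of $\kappa^{-2}$. For $g\in\mathcal G$, let $M(g)\in\mathbb R^{1+d}$ be the value at $\lambda=0$ of the meromorphic continuation of

$$\int g(x)\,(1,x)\,\kappa(x)^{-\lambda}dx.$$

In the coordinate $\xi$, the contribution from large $|x|$ is the generalized function $|\xi|^{\lambda-2d-3}$ applied to a test function that is holomorphic in $\lambda$. The family $|\xi|^\mu$ has poles only at $\mu=-d,-d-2,\ldots$ (Gel'fand and Shilov 1964, chap. I), and the odd number $-2d-3$ is not among them. This has three consequences.

- $M$ is a continuous linear map on $\mathcal G$.
- Its value is unchanged if $\kappa$ is multiplied by a positive regular function, because the test function at $\lambda=0$ is unchanged.
- $M(g)$ is the finite part $\operatorname{fp}\int g\,(1,x)\,dx$, meaning the constant term in the expansion of the integral over $|x|<R$ in powers of $R$. Indeed, Taylor expansion of the test function shows that the region $|\xi|<1/R$ contributes only odd powers of $R$ and a term $o(1)$.

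Suppose that $Lg$ and its first derivatives vanish at the point $\infty$ of the sphere. The density in (A.5) is then $O(|y|^{-2d-3})$ and has a finite absolute moment of order $d+2$. Lemma A.1 gives $M(g)=0$. Such $g$ form a subspace of codimension $d+1$. The kernel of $M$ also has codimension $d+1$, because $M$ is already onto on compactly supported functions. Therefore

$$M(g)=0\iff Lg\text{ and its first derivatives vanish at }\infty. \tag{A.9}$$

In particular $M(g_0)=0$. If also $M(g_h)=0$, then $Lg_h-Lg_0$ vanishes to second order at $\infty$ and is $O(\|h\|)$ in $C^2(\mathbb S^d)$. The chordal distance from $x$ to $\infty$ is $2/\kappa(x)$, so

$$|Lg_h-Lg_0|\le C\|h\|\kappa^{-2}.$$

For small $h$ this gives the required bounds on the density. We must therefore find an $N_d$-dimensional space on which $M(g_h)=0$ near the origin.

**Step 4: The obstruction is a polynomial.** Compute $M(g_h)$ with the weight $\kappa\circ T_h^{-1}$, and change variables. The result is the value at $\lambda=0$ of

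$$\int\{g_0+\langle\nabla g_0,v_h\rangle+h\}\,(1,x+v_h)\det(I+Dv_h)\,\kappa^{-\lambda}dx.$$

For large $\operatorname{Re}\lambda$ this is a polynomial in $h$. Its coefficients are fixed linear combinations of its values at finitely many small $h$, so they continue to $\lambda=0$. Thus $M(g_h)$ agrees near zero with a polynomial $\Pi(h)$, which is thereby defined for all admissible $h$. It has degree at most $d+2$, and its first coordinate has degree at most $d+1$. This is an analog of Minkowski's theorem on the volume of a sum of convex bodies. The role of parity in removing the dependence on the weight is familiar from renormalized volumes (Graham 2000).

Write $\Pi_m$ for the homogeneous part of degree $m$. From (A.7), $\partial_tg_{th}=h\circ T_{th}^{-1}$. Hence

$$\Pi_0=0,\qquad\Pi_1(h)=M(h),\qquad\Pi_2(h)=\tfrac12M(\nabla h^TH^{-1}\nabla h).$$

We also need a formula in the index variable. Put $\psi=\psi_0-h\circ Q_0$, so that $\nabla\psi=T_h\circ Q_0$, and write $\Pi[\psi]$ for $\Pi(h)$. Adding $b\in C_c^\infty(B^{(d)})$ to $\psi$ changes $h$ only on a compact set. We claim that

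$$\frac{d}{dt}\Pi[\psi+tb]\Big|_{t=0}=-\int b\,(1,\nabla\psi)\det D^2\psi\,du. \tag{A.10}$$

For small $h$, (A.7) reads $g_h\{\nabla\psi(u)\}=\langle u,\nabla\psi(u)\rangle-\psi(u)$. The derivative of the potential at the fixed point $x=\nabla\psi(u)$ is therefore $-b(u)$. This derivative has compact support, and (A.10) follows by a change of variables. Both sides are polynomial in $h$, so (A.10) holds for every admissible $h$.

**Step 5: A space on which the quadratic term is negative.** Let $\mathcal E(h)=\operatorname{fp}\int\nabla h^TH^{-1}\nabla h\,dx$, which is twice the first coordinate of $\Pi_2(h)$. Although its integrand is nonnegative, $\mathcal E$ can be negative.

The polynomials of degree at most $d/2-1$ that vanish at zero form a space of dimension $N=N_d$. Parameterize it linearly as $K_z=\sum_jK_{z,j}$, where $z\in\mathbb R^N$ and $K_{z,j}$ is homogeneous of degree $j$. Put $h_z^0=|\xi|K_z(\xi)$ and

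$$h_z=\sum_{j=1}^{d/2-1}K_{z,j}(\theta)\chi_j(\rho).$$

First take $\chi_j=\min(1,\rho^{-1-j})$. The function $\rho^3(\partial_\rho h_z^0)^2$ is a sum of homogeneous terms of degree at least $1-d$. Its integral over $|x|<R$ is thus a sum of positive powers of $R$. Consequently

$$\operatorname{fp}\int\rho^3(\partial_\rho h_z)^2dx=-\int_{|x|<1}\rho^3(\partial_\rho h_z^0)^2dx,$$

which is negative definite in $z$.

Now smooth each $\chi_j$ near 1 and cut it off near 0. The change in $\chi_j'$ can be made arbitrarily small in $L^2(\rho^{d+2}d\rho)$. We obtain admissible functions $h_z$, vanishing near the origin, for which the left side is still negative definite.

By (A.6),

$$R^{-d-1}\mathcal E\{h_z(\cdot/R)\}=\operatorname{fp}\int\{\alpha(R^{-2}\rho^{-2})\rho^3(\partial_\rho h_z)^2+R^{-2}\beta(R^{-2}\rho^{-2})\rho|\nabla h_z|^2\}\,dx.$$

As $R\to\infty$, the integrand converges in $\mathcal G$ to $\alpha(0)\rho^3(\partial_\rho h_z)^2$. After a large dilation we may therefore assume that $\mathcal E(h_z)$ is negative definite. All later modifications of $h_z$ will be linear in $z$ and compactly supported, so $z\mapsto h_z$ will remain injective.

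**Step 6: Local corrections.** Let $S_j(A)$ be the sum of the principal $j\times j$ minors of a matrix $A$. For smooth $\varphi$ supported in $|u|<1/2$, put

$$I_j(\varphi)=\int\varphi\,S_j(D^2\varphi)\,du,\qquad J(\varphi)=\int\varphi\,\nabla\varphi\,\det D^2\varphi\,du.$$

Integration by parts gives $I_1(\varphi)<0$ for $\varphi\ne0$. We show that $I_j$ takes both signs for $2\le j\le d$, and that $J$ takes every value in $\mathbb R^d$.

Apply (A.10) with $\psi=|u|^2/2+\varphi$ on $|u|\le1/2$, and separate the homogeneous parts in $\varphi$. Euler's identity then gives the following derivatives, the first of which is classical (Reilly 1973):

$$I_j'(\varphi)w=(j+1)\int w\,S_j(D^2\varphi)\,du,\qquad J'(\varphi)w=(d+2)\int w\,\nabla\varphi\,\det D^2\varphi\,du.$$

Thus $J$ is not identically zero. Rotating $\varphi$ and multiplying it by constants produces every vector.

For $I_j$, take $w=n^{-1}\chi(u)\sin(nu_1)$ with a nonzero smooth cutoff $\chi$. The minor sum $S_j(A)$ is affine in $A_{11}$, with coefficient $S_{j-1}(A')$, where the prime deletes the first row and column. The only unbounded entry of $D^2w$ is $w_{11}$, and $(D^2w)'=O(1/n)$. Integrating the derivative formula, we obtain

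$$\lim_{n\to\infty}I_j(\varphi+tw)=I_j(\varphi)-\frac{(j+1)t^2}{4}\int\chi^2S_{j-1}\{(D^2\varphi)'\}\,du.$$

Since $1\le j-1\le d-1$, we can choose $\varphi$ quadratic on the support of $\chi$ so that the last integral has either sign. Taking $t$ large proves the assertion about $I_j$.

Now fix $m$ with $2\le m\le d+2$, a linear form $\ell(z)$, and a point $u_*\in B^{(d)}$. Put $e_j=\max(d+2-j,1)$ and

$$b_\delta(u)=\delta^{1-e_m/m}\varphi\{(u-u_*)/\delta\}.$$

Add $\ell(z)b_\delta$ to $\psi_z=\psi_0-h_z\circ Q_0$, where $h_z$ is any admissible linear family. By (A.10), the polynomial $\Pi(h_z)$ changes by

$$-\int_0^{\ell(z)}\!\!\int b_\delta\,(1,\nabla\psi_z+t\nabla b_\delta)\det(D^2\psi_z+tD^2b_\delta)\,du\,dt.$$

The part of degree $j$ in $b_\delta$ contains at most $\min(j-1,d)$ factors from $D^2b_\delta$. It is therefore $\ell(z)^j$ times a polynomial in $z$ with coefficients $O(\delta^{e_j-je_m/m})$. For $j<m$ these coefficients tend to zero with $\delta$, since $e_j\ge e_m\ge1$. The parts with $j>m$ affect only degrees above $m$ in $z$.

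It follows that, as $\delta\to0$, the change in degrees below $m$ tends to zero, and the change in degree $m$ tends to $\ell(z)^m\gamma$. With $A=D^2\psi_0(u_*)$, the vector $\gamma$ is

$$\gamma=\begin{cases}-m^{-1}\,(1,Q_0(u_*))\,\det A\displaystyle\int\varphi\,S_{m-1}(A^{-1}D^2\varphi)\,du,&m\le d+1,\\[2mm]-m^{-1}\,(0,J(\varphi)),&m=d+2.\end{cases}$$

The convergence is uniform when $\ell$ and the family $h_z$ range over bounded subsets of finite-dimensional spaces. Corrections at distinct points $u_*$ have disjoint supports for small $\delta$, and their effects then add.

A linear change of variables reduces the integral in $\gamma$ to a positive multiple of $I_{m-1}$. Up to positive factors, the available limits therefore include the following *generators*, with $\ell$ and $x\in\mathbb R^d$ arbitrary:

$$\ell^2\,(1,x)\quad(m=2),\qquad\pm\ell^m\,(1,x)\quad(3\le m\le d+1),\qquad\ell^m\,(0,x)\quad(m=d+2).$$

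**Step 7: Exact cancellation.** Let $\mathcal Y_m$ be the space of homogeneous polynomial maps $\mathbb R^N\to\mathbb R^{1+d}$ of degree $m$, with first coordinate zero if $m=d+2$. The polynomial $z\mapsto\Pi(h_z)$ belongs to $\mathcal Y=\mathcal Y_1\oplus\cdots\oplus\mathcal Y_{d+2}$, which we equip with a Euclidean norm making the summands orthogonal.

Powers of linear forms span the forms of a given degree. For $m\ge3$, the generators thus positively span $\mathcal Y_m$. For $m=2$, the closure of the convex cone they generate contains $\ell^2(1,0)$ and every $\ell^2(0,x)$. The interior of that cone therefore contains every element of $\mathcal Y_2$ whose first coordinate is positive definite.

Let $\mathcal C$ be the closed ball of a small radius $\eta$ about zero in $\mathcal Y$. We construct families $h_{z,c}$, depending continuously on $c=(c_1,\ldots,c_{d+2})\in\mathcal C$ and lying in a fixed finite-dimensional space, such that

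$$\|\Pi(h_{\cdot,c})-c\|\le\eta. \tag{A.11}$$

We first treat degree one. Choose smooth $b_0,\ldots,b_d$, supported in $1<|x|<2$, such that the vectors $M(b_i)$ form the standard basis. The rescaled functions $b_0^R=R^{-d}b_0(\cdot/R)$ and $b_i^R=R^{-d-1}b_i(\cdot/R)$, $i\ge1$, have the same property. Starting from the family in Step 5, put

$$h_{z,c}=h_z+\sum_{i=0}^d\{c_1(z)-M(h_z)\}_i\,b_i^R.$$

Then $\Pi_1(h_{\cdot,c})=c_1$. On the support of the correction, $H^{-1}=O(R^3)$, $\nabla h_z=O(|z|R^{-3})$, and $\nabla b_i^R=O(R^{-d-1})$. So $\mathcal E$ changes by $O(|z|^2/R)$. For small $\eta$ and large $R$, the first coordinate of $c_2-\Pi_2(h_{\cdot,c})$ is positive definite for all $c\in\mathcal C$.

We then treat $m=2,\ldots,d+2$ in turn. At stage $m$, the deficits $c_m-\Pi_m(h_{\cdot,c})$ of the current families form a compact subset of the interior of the cone of generators. Enclose this set in the interior of a polytope inside the cone, and express its vertices through finitely many generators. After a slight perturbation, these generators use distinct points $u_*$, and the polytope still contains the deficits. A triangulation of the polytope gives

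$$c_m-\Pi_m(h_{\cdot,c})=\sum_it_i(c)\,\ell_i^m\gamma_i$$

with continuous coefficients $t_i\ge0$. Apply the corrections of Step 6 with the linear forms $t_i(c)^{1/m}\ell_i$. Choose $\delta$ so small that the remaining deficit in degree $m$ and the disturbance of the lower degrees together have norm at most $\eta/(d+1)$, uniformly in $c$. After the $d+1$ stages, (A.11) holds.

The continuous map $c\mapsto c-\Pi(h_{\cdot,c})$ now sends $\mathcal C$ into itself. At a fixed point, which exists by Brouwer's theorem, $\Pi(h_{z,c})=0$ for all $z\in\mathbb R^N$. By Steps 2 and 3, formula (A.8) defines the required model for all sufficiently small $|z|$. ∎

### Proof of Theorem 3.1.3

For a standardized member, write $Q(r\theta)=q(r)\theta$ and $g(x)=G(|x|)$. The $a_k$ are constant on the unit sphere and vanish for odd $k$. Apply (A.1) also to $\omega(y)=\langle\theta,\theta-y\rangle/|\theta-y|$ to obtain

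$$1-G'(R)=\sum_{k=2,4,\ldots,d}(k-1)a_kR^{-k}+o(R^{-d-1}).$$

For $R=q(r)$ and $r$ near 1, the left side is $\epsilon^2$. Inversion gives

$$q(r)=a_2^{1/2}\epsilon^{-1}\{\pi(\epsilon^2)+o(\epsilon^{d-1})\}, \tag{A.12}$$

where $\pi$ is a polynomial with $\pi(0)=1$.

Two integrations by parts give

$$\int_0^rq^{d+1}=R^{d+1}G'(R)-(d+1)R^dG(R)+d(d+1)\int_0^RG(\rho)\rho^{d-1}d\rho.$$

By the expansions of $G$ and $G'$ and by Lemma A.1, the right side is an odd polynomial in $R$ plus $o(1)$. The coefficient of $R^{d+1}$ is $1-(d+1)+d=0$, so the degree is at most $d-1$. Substituting (A.12), we find that $\int_0^rq^{d+1}$ is an odd polynomial in $1/\epsilon$ plus $o(1)$.

Let $q_0$ and $q_1$ belong to two standardized members. The last statement applies to $q_0+t(q_1-q_0)$ for every $t\in[0,1]$. The coefficient of $t^d$ in the integral is a fixed linear combination of its values at $d+2$ choices of $t$. Hence

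$$\int_0^rq_0\,(q_1-q_0)^d$$

is also an odd polynomial in $1/\epsilon$ plus $o(1)$. But the two members share $a_2$, so (A.12) shows that $q_1-q_0$ is bounded and that $q_0$ is integrable. The polynomial must therefore vanish, and the integral tends to zero.

Since $d$ is even, the integrand is nonnegative, and so $q_0(q_1-q_0)=0$. By symmetry $q_1(q_1-q_0)=0$. Subtraction gives $q_0=q_1$. ∎

### Proof of Theorem 3.2.1

For part a, let $h$ range over an $N$-dimensional subspace of $C_c^\infty(U)$. The potential $g_0$ is smooth on $U$ with positive definite Hessian. Define $v_h$, $T_h$, and $g_h$ as in (A.7), with $v_h=0$ outside the support of $h$. For small $h$, the map $T_h$ is a diffeomorphism. The difference $g_h-g_0$ is smooth, is supported in a fixed compact subset of $U$, and tends to zero with all its derivatives as $h\to0$.

For odd $d$, the function $|x|$ is a nonzero multiple of a fundamental solution of $\Delta^{(d+1)/2}$. Hence $g_h-g_0$ is the potential of a constant multiple of $\Delta^{(d+1)/2}(g_h-g_0)$. This signed density has integral zero, is supported in the same compact set, and is uniformly small. Adding it to $P_0$ gives a probability distribution whose quantile function is (A.8). Since $v_h$ has compact support, $cx+v_h(x)$ is constant only if $c=0$ and $h=0$. The shape dimension is therefore $N$.

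For part b, apply Steps 1 and 2 of the proof of Theorem 3.1.2 to $f_{d+1}$ and any $N$-dimensional space of admissible functions. Here $Lg_0$ is a positive constant on $\mathbb S^d$, so $Lg_0/2\le Lg_h\le2Lg_0$ for all small $h$. ∎

## REFERENCES

Beckner, W. (1993), "Sharp Sobolev Inequalities on the Sphere and the Moser–Trudinger Inequality," *Annals of Mathematics*, 138, 213–242.

Carlier, G., Chernozhukov, V., and Galichon, A. (2016), "Vector Quantile Regression: An Optimal Transport Approach," *The Annals of Statistics*, 44, 1165–1192.

Chakraborty, B. (2003), "On Multivariate Quantile Regression," *Journal of Statistical Planning and Inference*, 110, 109–132.

Chaudhuri, P. (1996), "On a Geometric Notion of Quantiles for Multivariate Data," *Journal of the American Statistical Association*, 91, 862–872.

Cheng, Y., and De Gooijer, J. G. (2007), "On the $u$th Geometric Conditional Quantile," *Journal of Statistical Planning and Inference*, 137, 1914–1930.

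Chowdhury, J., and Chaudhuri, P. (2019), "Nonparametric Depth and Quantile Regression for Functional Data," *Bernoulli*, 25, 395–423.

Gel'fand, I. M., and Shilov, G. E. (1964), *Generalized Functions*, Vol. 1, New York: Academic Press.

Girard, S., and Stupfler, G. (2017), "Intriguing Properties of Extreme Geometric Quantiles," *REVSTAT*, 15, 107–139.

Graham, C. R. (2000), "Volume and Area Renormalizations for Conformally Compact Einstein Metrics," *Rendiconti del Circolo Matematico di Palermo*, Ser. II, Suppl. 63, 31–42.

Kemperman, J. H. B. (1987), "The Median of a Finite Measure on a Banach Space," in *Statistical Data Analysis Based on the $L_1$ Norm and Related Methods*, ed. Y. Dodge, Amsterdam: North-Holland, pp. 217–230.

Koenker, R., and Bassett, G. (1978), "Regression Quantiles," *Econometrica*, 46, 33–50.

Koltchinskii, V. I. (1997), "M-Estimation, Convexity and Quantiles," *The Annals of Statistics*, 25, 435–477.

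Konen, D. (2022), "PDE Characterisation of Geometric Distribution Functions and Quantiles," arXiv:2208.11551.

Reilly, R. C. (1973), "On the Hessian of a Function and the Curvatures of Its Graph," *Michigan Mathematical Journal*, 20, 373–383.

Rockafellar, R. T. (1970), *Convex Analysis*, Princeton, NJ: Princeton University Press.

Singha, S., Kratz, M., and Vadlamani, S. (2026), "Extreme Geometric Quantiles Under Minimal Assumptions, With a Connection to Tukey Depth," arXiv:2603.04347.
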